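# ATOZO: Accumulate-Then-Orthogonalize Zeroth-Order Optimization Is Query-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning methods exploit the matrix structure of a layer, but it has been unclear how many queries that structure can save over a whole run. We settle this for convex losses on $m\times n$ matrices, $m\ge n$, that are $L_*$-smooth in the operator norm. For a minimizer in any unitarily invariant ball, and for every budget up to half the parameter count, we determine the minimax error over all adaptive randomized algorithms up to universal constants. For a nuclear-norm ball of radius $R$, accuracy $\epsilon$ costs $\Theta(m\sqrt{L_*R^2/\epsilon})$ function values, even when the gradients have full rank. The optimal method, Accumulate-Then-Orthogonalize ZO (ATOZO), applies a truncated matrix sign to the running sum of its gradient estimates. Raw ZO and per-step orthogonalization can both require a factor of order $\sqrt n$ more queries. The upper bound follows from a general theorem: the square root of the Hessian trace, times the Gaussian width of any set containing the solution, controls an accelerated rate. We show that this product is optimal up to logarithms for every pair of norms, and we determine the cost of sharing queries across layers.

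## 1 Introduction

Zeroth-order (ZO) fine-tuning trains a network from loss values, with no backward pass (Malladi et al., 2023). A forward pass returns one number, a weight matrix $W\in\mathbb R^{m\times n}$ has $mn$ entries, and classical guarantees pay for all of them (Nesterov & Spokoiny, 2017). Yet fine-tuning often needs only a low-rank change of $W$ (Hu et al., 2022). One would like to pay only for that change. Throughout, $m\ge n$ and the pretrained weights are the origin.

AGOZO (Anonymous, 2027) suggests that this may be possible. It steps along the polar factor of each few-query gradient estimate. Under operator-norm smoothness, its one-step guarantee involves the sum of the matrix dimensions in place of their product. However, that paper also shows that the raw estimate has a guarantee of the same order, and it cautions that such guarantees do not rank algorithms. Two questions remain: how many queries does a whole run need, and can orthogonalization lower that number? We answer both for convex losses.

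Our first result is a general convergence theorem. Suppose that the Hessian of $F$ has trace at most $\tau$, and that a minimizer lies in a known set $K$ of *Gaussian width* $w(K)=\mathbb E\max_{p\in K}\langle p,Z\rangle$. Then $N$ function values give

$$\mathbb E F(\widehat x)-F^\star\lesssim\frac{\tau\,w(K)^2}{N^2}.$$

The number of parameters does not appear. Operator-norm smoothness gives $\tau\le mL_*$, and a nuclear-norm ball of radius $R$ has $w^2\le4mR^2$. Each factor therefore carries an additive dimension, and the rate is accelerated.

Our second result is the minimax law. Let $\|\cdot\|_\diamond$ be any unitarily invariant norm, and let $J_r$ have $r$ singular values equal to one and the rest zero. If a minimizer satisfies $\|W^\star\|_\diamond\le R$, then for every $1\le N\le mn/2$,

$$\text{minimax error}\ \asymp\ \frac{L_*R^2}{\|J_{\lceil N/m\rceil}\|_\diamond^2}.$$

Each batch of about $m$ function values buys one singular direction of the solution. The lower bound holds even for algorithms that take linear measurements of $W^\star$ directly. In this sense, minimizing an unknown loss costs no more than measuring its minimizer.

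**Contributions.** (i) We introduce ATOZO and prove its accelerated rate for every compact set (Sections 2–4.1). (ii) We prove the minimax law, with no logarithmic factors (Section 4.2). (iii) We separate ATOZO polynomially from raw and per-step orthogonalized ZO, in actual loss (Section 4.3). (iv) We determine the optimal rate when layers share queries (Section 4.4). (v) We prove near-optimality beyond matrices, for arbitrary pairs of norms and through metric entropy (Section 4.5). Limitations and earlier work are in Appendices A and B. Appendix F extends the upper bound to star-convex losses.

## 2 The ATOZO Method

We describe the method on $\mathbb R^d$; for one layer, $d=mn$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $Z,Z',Z_t$ for independent standard Gaussian vectors. For a nonempty compact set $K$, let $\operatorname{ext}_K(\theta)$ be a maximizer of $\langle\theta,p\rangle$ over $p\in K$. It is unique for almost every $\theta$.

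The inputs are $K$, a positive number $w\ge w(K)$, a curvature bound $\tau$, a step count $T$, and a radius $\mu>0$. Set

$$\eta=\frac1{16\tau},\qquad s=512\,\tau w,\qquad \gamma=\frac1{128\,\tau T},\qquad A_t=\frac{t(t+1)}2 .$$

Start from $x_0=\theta_0=0$. Step $t$ first forms a target and moves toward it:

$$v_t=\mathbb E_{Z'}\operatorname{ext}_K(\theta_{t-1}+sZ')+\gamma\theta_{t-1},\qquad y_t=\frac{A_{t-1}x_{t-1}+t\,v_t}{A_t}. \tag{1}$$

It then spends two function values on one probe:

$$\widehat G_t=\frac{|Z_t|}{\mu}\Big(F\big(y_t+\mu Z_t/|Z_t|\big)-F(y_t)\Big)Z_t. \tag{2}$$

Finally, it takes a raw step and updates the accumulator:

$$x_t=y_t-\eta\widehat G_t,\qquad \theta_t=\theta_{t-1}-t\,\widehat G_t. \tag{3}$$

The output is $x_T$.

The name comes from the matrix case. For $K=\{W:\|W\|_{\rm op}\le\delta,\ \|W\|_*\le r\delta\}$,

$$\operatorname{ext}_K(\theta)=\delta\,U_rV_r^\top,$$

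where $U_r,V_r$ hold the top $r$ singular vectors of $\theta$. This is the matrix sign truncated to rank $r$. For a nuclear-norm ball, only the leading singular pair is needed. The *sampled* version of ATOZO replaces the expectation in (1) by one fresh draw of $Z'$.

## 3 Geometric Foundations

The same probe enters both updates in (3). Its noise costs only a Hessian trace in each of them: the trace of the loss in the first (Section 3.1), and the trace of a smoothed support function in the second (Section 3.2).

### 3.1 Trace curvature and the cost of one probe

Write $D_\phi(x;u)=\phi(x+u)-\phi(x)-\langle\nabla\phi(x),u\rangle$. A differentiable loss is *$L_*$-spectrally smooth* if $D_F(W;\Delta)\le\frac{L_*}2\|\Delta\|_{\rm op}^2$ for all $W,\Delta$.

A function has *trace curvature at most $\lambda$* if it is convex and its distributional Laplacian is at most $\lambda$. Its mollifications then have positive semidefinite Hessians of trace at most $\lambda$, so its gradient is $\lambda$-Lipschitz. Symmetric mollifications converge uniformly together with their gradients, and they preserve our smoothness assumptions. We may therefore argue with smooth functions.

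**Proposition 3.1.** *A convex $L_*$-spectrally smooth loss has trace curvature at most $mL_*$.*

*Proof.* Let $O$ be a uniformly random $m\times n$ matrix with orthonormal columns. Its entries are uncorrelated with variance $1/m$, and $\|O\|_{\rm op}=1$. Hence $\operatorname{tr}\nabla^2F=m\,\mathbb E\,\nabla^2F[O,O]\le mL_*$. □

**Lemma 3.2 (One probe).** *If $\phi$ has trace curvature at most $\lambda$, then for all $x,g$ and $\iota\in\{0,1\}$,*

$$\mathbb E\,D_\phi\big(x;\langle g,Z\rangle Z-\iota g\big)\le2\lambda|g|^2. \tag{4}$$

*If $\psi\ge0$ has a $\lambda$-Lipschitz gradient, then*

$$\psi(u+e)\le2\psi(u)+\lambda|e|^2. \tag{5}$$

*Proof.* Assume $g\ne0$. Write $Z=\xi g/|g|+Z_\perp$, where $\xi\sim N(0,1)$ is independent of $Z_\perp$. Then

$$\langle g,Z\rangle Z-\iota g=(\xi^2-\iota)g+\xi|g|Z_\perp .$$

By the heat equation, the derivative of $t\mapsto\mathbb E D_\phi(x;u+\sqrt t\,Z_\perp)$ is half the expected trace of $\nabla^2\phi$ on $g^\perp$. This is at most $\lambda/2$. Also $D_\phi(x;u)\le\frac\lambda2|u|^2$. Given $\xi$, the left side of (4) is thus at most $\frac\lambda2\big((\xi^2-\iota)^2+\xi^2\big)|g|^2$. Averaging over $\xi$ proves (4).

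For (5), a gradient step and $\psi\ge0$ give $|\nabla\psi|^2\le2\lambda\psi$. Therefore

$$\psi(u+e)\le\psi(u)+\sqrt{2\lambda\psi(u)}\,|e|+\tfrac\lambda2|e|^2\le2\psi(u)+\lambda|e|^2.\qquad\square$$

### 3.2 Gaussian width as a trace curvature

Let $h_K(\theta)=\max_{p\in K}\langle\theta,p\rangle$ and $\Phi(\theta)=\mathbb E\,h_K(\theta+sZ)$. This potential comes from online learning (Abernethy et al., 2014).

**Lemma 3.3.** *We have $\nabla\Phi(\theta)=\mathbb E\operatorname{ext}_K(\theta+sZ)$, and $\Phi$ has trace curvature at most $w/s$. For every $p\in K$, the function $\Psi(\theta)=\Phi(\theta)-\langle\theta,p\rangle$ satisfies*

$$\Psi\ge0,\qquad\Psi(0)\le sw,\qquad|\nabla\Psi|\le3w .$$

*Proof.* The function $h_K$ is convex and Lipschitz, with gradient $\operatorname{ext}_K$ almost everywhere. Differentiating once under the expectation and once in the Gaussian density gives

$$\operatorname{tr}\nabla^2\Phi(\theta)=\frac1s\,\mathbb E\langle\operatorname{ext}_K(\theta+sZ),Z\rangle\le\frac1s\,\mathbb E\,h_K(Z)\le\frac ws .$$

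Jensen's inequality gives $\Psi\ge0$, and $\Psi(0)=s\,w(K)$. Any two points $p,p'\in K$ give $w(K)\ge|p-p'|/\sqrt{2\pi}$. Hence $|\nabla\Psi|\le\operatorname{diam}K\le3w$. □

## 4 Main Theoretical Results

**Setting.** An algorithm may query $F$ anywhere, adaptively and with randomness, and may output any point. Values are exact unless stated otherwise. For a class of losses, $\mathcal E_N$ is the infimum, over algorithms using at most $N$ values, of the worst-case error $\mathbb EF(\widehat x)-F^\star$. Here $F^\star=\inf F>-\infty$. The symbols $\lesssim$ and $\asymp$ hide universal constants. Proofs are in Appendices C–E.

### 4.1 Accelerated convergence at the Gaussian width

**Theorem 4.1 (Trace–width rate).** *Let $F$ have trace curvature at most $\tau$. Run ATOZO using, in (2), any measurable function within $\tau\mu^2/4$ of $F$. Then for every $u\in\mathbb R^d$,*

$$\mathbb EF(x_T)-F^\star\le2\big(F(u)-F^\star\big)+\tau\left[\frac{1027\,w^2}{T^2}+\frac{128\operatorname{dist}(u,K)^2}{T}+\mu^2T^2(d+1)^2\right]. \tag{6}$$

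*If $F$ is also $L_*$-spectrally smooth, the sampled version satisfies (6) with the extra term $4L_*\operatorname{diam}_{\rm op}(K)^2/T$.*

With exact values, $\mu$ can be arbitrarily small. If $K$ contains a minimizer, $O(1+w\sqrt{\tau/\epsilon})$ values therefore suffice. If $K$ misses the minimizer, only the missed part is paid for at the slower rate $1/T$, and the algorithm need not know its size.

### 4.2 The minimax law and comparison with ZO baselines

**Theorem 4.2 (Minimax law under spectral smoothness).** *Let $\|\cdot\|_\diamond$ be a unitarily invariant norm on $\mathbb R^{m\times n}$. Consider convex $L_*$-spectrally smooth losses with a minimizer satisfying $\|W^\star\|_\diamond\le R$. For every $1\le N\le mn/2$,*

$$\mathcal E_N\asymp\frac{L_*R^2}{\|J_{\lceil N/m\rceil}\|_\diamond^2}. \tag{7}$$

*For $N>m$, sampled ATOZO attains this rate with one leading singular pair per step. The lower bound also holds if a query may return a directional derivative or an arbitrary linear measurement of the minimizer.*

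Put $\kappa=L_*R^2/\epsilon$. For a Schatten-$p$ ball with fixed $p<\infty$, we have $\|J_r\|_\diamond=r^{1/p}$. The query complexity is then $\Theta(m\kappa^{p/2})$ for $C\le\kappa\le cn^{2/p}$, with suitable constants $c,C>0$. Table 1 shows the nuclear-norm case.

**Table 1:** Function values for accuracy $\epsilon$ when $\|W^\star\|_*\le R$ and $C\le\kappa\le cn^2$. Earlier bounds are evaluated on this class, omitting their logarithms and additive terms.

| Method | Losses | Queries |
|---|---|---|
| Accelerated random search (Nesterov & Spokoiny, 2017) | convex | $O(mn\sqrt\kappa)$ |
| Random search, trace analysis (Yue et al., 2023) | quadratic | $O(m\kappa)$ |
| ZO heavy ball (Yue et al., 2023) | quadratic | $O(m\sqrt{n\kappa})$ |
| Any rotation-equivariant method (Theorem 4.4) | quadratic | $\Omega(m\min\{\kappa,n\})$ |
| **ATOZO** | convex | $O(m\sqrt\kappa)$ |
| **Any method** | quadratic | $\Omega(m\sqrt\kappa)$ |

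The upper bound also has a form that depends on the individual spectrum and holds at every accuracy.

**Corollary 4.3.** *Let $F$ be convex and $L_*$-spectrally smooth. Suppose that the singular values of a minimizer that exceed $\sqrt{\epsilon/(2L_*)}$ sum to at most a known $S>0$. Then $O(1+mS\sqrt{L_*/\epsilon})$ values give expected error at most $\epsilon$.*

For a rank-$r$ minimizer of operator norm at most $\delta$, the cost is $O(1+mr\sqrt{L_*\delta^2/\epsilon})$. Up to a constant, this is the parameter count of a rank-$r$ adapter times the accelerated iteration count. Neither singular subspace is known, and nothing is assumed about the rank of the gradients.

### 4.3 What accumulation changes

Call a method *rotation-equivariant* if, for every orthogonal map $Q$ of $\mathbb R^{mn}$, its output on $F\circ Q^\top$ is distributed as $Q$ applied to its output on $F$. Started at the origin, raw Gaussian ZO has this property, with or without momentum or acceleration.

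A *per-step polar method* starts at $W_0=0$ and iterates

$$W_{t+1}=W_t-\eta_t\operatorname{msign}(\widehat S_t)P_t^\top,\qquad \widehat S_t=\frac1q\sum_{i=1}^q\langle\nabla F(W_t)P_t,Z_{t,i}\rangle Z_{t,i}.$$

Here $\operatorname{msign}$ is the polar factor, $P_t\in\mathbb R^{n\times r}$ is a fresh uniformly random orthonormal basis, and the $Z_{t,i}$ are standard Gaussian $m\times r$ matrices. The step $\eta_t\ge0$ may depend on $F$, the past and $P_t$, but not on the fresh probes. This is the ideal AGOZO update when the activations are whitened and the basis is refreshed at every step.

**Theorem 4.4 (Separation).** *There are convex $L_*$-spectrally smooth quadratics with a rank-one minimizer of norm $R$ on which the following hold.*

1. *For each $m\le N\le mn/2$, every rotation-equivariant method with $N$ values has expected error at least $L_*R^2m/(12N)$.*
2. *If $m\ge16r$, every per-step polar method with $N\le cmn$ directional queries has expected error at least $L_*R^2/(4n)$. Here $c>0$ is universal and $q$ is arbitrary.*

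At accuracy $L_*R^2/(8n)$, both families therefore need $\Omega(mn)$ queries, while ATOZO needs $O(m\sqrt n)$. Orthogonalization does save a polynomial factor, once it is truncated and applied to the accumulated estimate.

### 4.4 Shared queries across layers

Let $F(W_1,\dots,W_\Lambda)$ be jointly convex and differentiable, with $W_\ell\in\mathbb R^{m_\ell\times n_\ell}$ and $m_\ell\ge n_\ell$. Assume that it is $L_\ell$-spectrally smooth in $W_\ell$ when the other layers are fixed. Assume also that a minimizer has $\|W_\ell^\star\|_*\le R_\ell$ for all $\ell$. Put

$$\omega_\ell=m_\ell R_\ell\sqrt{L_\ell},\qquad V=\sum_\ell\omega_\ell^{2/3},\qquad N_\ell=N\omega_\ell^{2/3}/V .$$

**Theorem 4.5.** *For every $N\ge2$, ATOZO with layerwise rescaling gives $\mathcal E_N\lesssim V^3/N^2$. If $\log\Lambda\le m_\ell\le N_\ell\le m_\ell n_\ell/2$ for all $\ell$, then $\mathcal E_N\asymp V^3/N^2$.*

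No separate bound on cross-layer curvature is needed, because a trace involves only diagonal blocks. The lower bound uses a sum of independent layer losses. Convex coupling between layers thus costs nothing in the minimax rate.

### 4.5 Optimality in general geometries

Let $\|\cdot\|_X$ be any norm on $\mathbb R^d$, and let $K$ be the unit ball of any other norm. For an invertible matrix $M$, define

$$\mathcal H=\{H\succeq0:\ u^\top Hu\le\|u\|_X^2\ \ \forall u\},\qquad\tau(M)=\max_{H\in\mathcal H}\operatorname{tr}(M^{-\top}HM^{-1}).$$

Choosing $M$ amounts to choosing the covariance of the probes. The best trace–width product is

$$\mathsf W=\inf_M\sqrt{\tau(M)}\;w(MK).$$

**Theorem 4.6 (Every pair of norms).** *For differentiable convex losses with $D_F(x;u)\le\frac12\|u\|_X^2$ and a minimizer in $K$,*

$$\frac{\mathsf W^2}{\log^5(ed)}\ \lesssim\ \sup_{N\ge0}\,(N+1)^2\mathcal E_N\ \lesssim\ \mathsf W^2 .$$

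*If $K=\{x:\|x\|_X\le R\}$, then $\mathsf W\le dR$.*

Thus no algorithm has a $1/N^2$ guarantee whose constant beats that of ATOZO by more than logarithms. The last statement gives $O(1+d\sqrt{LR^2/\epsilon})$ values for $L$-smooth losses in every norm. By contrast, gradient methods on high-dimensional operator-norm balls cannot improve on the rate $1/T$ beyond logarithms (Guzmán & Nemirovski, 2015).

Our last result covers each budget and arbitrary sets, with values of finite precision. Let $e_k$ be the smallest radius for which $2^k$ closed Euclidean balls centered in $K$ cover $K$. Let $\mathcal E_N^\zeta$ be the minimax error when the oracle may err by at most $\zeta>0$.

**Theorem 4.7 (Entropy law).** *Let $K\subset\mathbb R^d$ be compact, and let $b=\lceil\log_2(2+\tau\operatorname{diam}(K)^2/\zeta)\rceil$. For losses of trace curvature at most $\tau$ with a minimizer in $K$, and every $N\ge2$,*

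$$\frac{\tau\,e_{bN+1}^2}{64(bN+1)}\ \le\ \mathcal E_N^\zeta\ \lesssim\ \frac{\tau}{N^2}\left(\sum_{k=0}^N\frac{e_k}{\sqrt{k+1}}\right)^2+\zeta N^2(d+1)^2 .$$

For example, suppose $e_k\asymp(k+1)^{-a}$ for $k\le bN+1$, with $0\le a\le1/2$, and take $\zeta=\tau(Nd)^{-4}$. Both sides then equal $\tau N^{-1-2a}$ up to powers of $\log(Nd)$.

## 5 Conclusion

For convex spectrally smooth losses, the additive dimension in the one-step analysis of AGOZO is the minimax cost of one singular direction of the solution. ATOZO attains this cost with isotropic probes and a truncated matrix sign of their accumulated estimates. Raw updates and per-step orthogonalization can miss it by a polynomial factor. Beyond matrices, the same method converges at a rate set by the Hessian trace and the Gaussian width of the solution set, and its constant is optimal up to logarithms for every pair of norms.

## A Limitations and Future Work

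**Loss model.** We treat a fixed convex or star-convex loss, not general network losses or minibatch noise. Convexity holds, for example, for a linearized network with a convex output loss. The set $K$ is prior knowledge about the solution, and the iterates may leave it.

**Range of the lower bounds.** Theorem 4.2 stops at $N=mn/2$. Theorem 4.6 identifies the best constant in a $1/N^2$ guarantee, and does not claim tightness at each budget. The lower bound of Theorem 4.7 needs finite precision, and its two sides can differ when $e_k$ decays faster than $k^{-1/2}$.

**Implementation.** ATOZO stores one accumulator of the size of the weights and needs bounds on the curvature and the radius. We have not optimized the constants or run experiments.

## B Related Work

**Matrix-aware ZO.** ZO-Muon (Lang et al., 2026) and AGOZO orthogonalize projected gradient estimates, and Chen & Ma (2026) use partial orthogonalization. Our starting point is AGOZO's observation that spectral smoothness makes the dimension additive. Lemma 3.2 also uses its decomposition of a probe along the gradient. Allen et al. (2026) recover approximately rank-$r$ gradients from $O(r(m+n))$ queries per step. Our structural assumption concerns only the solution.

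**Trace curvature and acceleration.** Malladi et al. (2023) and Yue et al. (2023) replace the dimension by spectral sums of the Hessian, with Euclidean assumptions on the solution. Updates (1) and (3) follow linear coupling (Allen-Zhu & Orecchia, 2017). Gorbunov et al. (2022) already couple a raw ZO step with a non-Euclidean mirror step. For an $\ell_1$ ball they obtain $\widetilde O(\sqrt{dLR^2/\epsilon})$ values, which Theorem 4.1 recovers with $\tau=dL$. Sidford & Tian (2018) use coordinate methods to accelerate $\ell_\infty$ regression, a precursor of the last statement of Theorem 4.6.

**Gaussian width.** The smoothed support function and its Hessian formula are from Abernethy et al. (2014). Gaussian width also governs recovery from linear measurements (Chandrasekaran et al., 2012). There the measurement map is known, whereas here the solution is seen only through an unknown loss.

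**Lower bounds.** Gaussian priors for adaptive linear information are classical (Traub et al., 1988). Peng et al. (2026) use quadratics with a hidden center for stationarity under a trace bound, and Dorn et al. (2026) study gradient-free convex lower bounds. For nonconvex stationarity, Xia & Yuan (2026) prove $\Omega(dL\Delta/\epsilon^2)$, where $\Delta$ is the initial gap. Every $(L_*/n)$-Frobenius-smooth loss is $L_*$-spectrally smooth. In its range of validity, their bound therefore gives $\Omega(mL_*\Delta/\epsilon^2)$, which raw ZO already attains. Some assumption beyond spectral smoothness is thus needed for a polynomial gain.

**Summary of the distinction.** To our knowledge, the accelerated trace–width rate, the minimax law (7), and the general optimality theorems are new. The main step is to charge the noise of a probe to a Hessian trace in both halves of the accelerated method.

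## C Proof of Theorem 4.1

Let $g_t=\nabla F(y_t)$, and let $\mathbb E_t$ average over $Z_t$ given everything before it. Since $\nabla F$ is Lipschitz, all iterates have finite moments. We use $t^2\le2A_t$ and $T^2/2\le A_T\le T^2$. Put

$$\Gamma=\sum_{t=1}^TA_t\,\mathbb E|g_t|^2,\qquad\nu=\tau\mu(d+1).$$

The difference quotient in (2) has Taylor error at most $\tau\mu/2$ and oracle error at most $\tau\mu/2$. Hence

$$\widehat G_t=\langle g_t,Z_t\rangle Z_t+E_t,\qquad|E_t|\le\tau\mu|Z_t|^2,\qquad\mathbb E_t|E_t|^2\le\nu^2 .$$

In particular, $|\mathbb E_t\widehat G_t-g_t|\le\nu$. Let $\phi$ have trace curvature at most $\lambda$, let $x$ be determined before $Z_t$, and let $a\in\mathbb R$. Applying (5) to $D_\phi(x;\cdot)$ and then (4) gives

$$\mathbb E_tD_\phi(x;a\widehat G_t)\le\lambda a^2\big(4|g_t|^2+\nu^2\big). \tag{8}$$

**Step 1: the raw step.** Apply (8) to $F$, and use $\nu|g_t|\le|g_t|^2/4+\nu^2$. With $\eta=1/(16\tau)$,

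$$\mathbb E_tF(x_t)\le F(y_t)-\frac{|g_t|^2}{32\tau}+\frac{\nu^2}{15\tau}. \tag{9}$$

**Step 2: coupling.** By convexity and (1),

$$A_{t-1}\big(F(y_t)-F(x_{t-1})\big)\le A_{t-1}\langle g_t,y_t-x_{t-1}\rangle=t\langle g_t,v_t-y_t\rangle. \tag{10}$$

For any points $u_t$, convexity also gives $F(y_t)-F(u_t)\le\langle g_t,y_t-u_t\rangle$. Multiply this by $t$, add (10) and $A_t$ times (9), and sum over $t$:

$$A_T\big(\mathbb EF(x_T)-F^\star\big)\le\sum_tt\big(\mathbb EF(u_t)-F^\star\big)+\sum_tt\,\mathbb E\langle g_t,v_t-u_t\rangle-\frac\Gamma{32\tau}+\frac{TA_T\nu^2}{15\tau}. \tag{11}$$

We let the comparator move with the noise. Write $u=p+h$, where $p\in K$ and $|h|=\operatorname{dist}(u,K)$. Decompose $\theta_t=\bar\theta_t-M_t-Q_t$, where

$$\bar\theta_t=-\sum_{i\le t}i\,g_i,\qquad M_t=\sum_{i\le t}i\big(\langle g_i,Z_i\rangle Z_i-g_i\big),\qquad Q_t=\sum_{i\le t}i\,E_i .$$

Choose $u_t=u-\gamma(M_{t-1}+Q_{t-1})$. With $\Psi$ from Lemma 3.3,

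$$v_t-u_t=\nabla\Psi(\theta_{t-1})+(\gamma\bar\theta_{t-1}-h). \tag{12}$$

**Step 3: the accumulator.** Lemma 3.3 and (8) give

$$\mathbb E_t\Psi(\theta_t)\le\Psi(\theta_{t-1})-t\langle g_t,\nabla\Psi(\theta_{t-1})\rangle+3w\nu t+\frac ws\,t^2\big(4|g_t|^2+\nu^2\big).$$

Sum over $t$, using $\Psi\ge0$, $\Psi(0)\le sw$ and $s=512\tau w$:

$$\sum_tt\,\mathbb E\langle g_t,\nabla\Psi(\theta_{t-1})\rangle\le512\tau w^2+3w\nu A_T+\frac\Gamma{64\tau}+\frac{TA_T\nu^2}{256\tau}. \tag{13}$$

**Step 4: the part outside $K$.** Expanding $|\gamma\bar\theta_t-h|^2$ and telescoping gives

$$\sum_tt\,\mathbb E\langle g_t,\gamma\bar\theta_{t-1}-h\rangle\le\frac{|h|^2}{2\gamma}+\gamma\Gamma. \tag{14}$$

The increments of $M_t$ have conditional mean zero. Applying (4) with $\iota=1$ to each increment gives

$$\mathbb EF(u-\gamma M_t)\le F(u)+2\tau\gamma^2\sum_{i\le t}i^2\,\mathbb E|g_i|^2\le F(u)+4\tau\gamma^2\Gamma .$$

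Also $\mathbb E|Q_t|^2\le A_T^2\nu^2$. Applying (5) to $F-F^\star$ yields

$$\mathbb EF(u_t)-F^\star\le2\big(F(u)-F^\star\big)+8\tau\gamma^2\Gamma+\tau\gamma^2A_T^2\nu^2. \tag{15}$$

**Step 5: conclusion.** Substitute (12)–(15) into (11). The coefficient of $\Gamma$ is

$$-\frac1{32\tau}+\frac1{64\tau}+\gamma+8\tau\gamma^2A_T\le\frac1\tau\left(-\frac1{64}+\frac1{128}+\frac1{2048}\right)<0 .$$

Drop this term and divide by $A_T$:

$$\mathbb EF(x_T)-F^\star\le2\big(F(u)-F^\star\big)+\frac{1024\tau w^2}{T^2}+\frac{128\tau|h|^2}T+3w\nu+\frac{T^2\nu^2}{4\tau}.$$

Finally, $3w\nu\le3\tau w^2/T^2+3T^2\nu^2/(4\tau)$. This proves (6).

**The sampled version.** Let $\Xi_t=\operatorname{ext}_K(\theta_{t-1}+sZ'_t)-\nabla\Phi(\theta_{t-1})$. It has conditional mean zero, and $\|\Xi_t\|_{\rm op}\le\operatorname{diam}_{\rm op}(K)$. The only change above is an additional term $\Xi_t$ in (12).

The point $\bar y_t=y_t-(t/A_t)\Xi_t$ does not depend on $Z'_t$. Adding the smoothness inequalities between $y_t$ and $\bar y_t$ in both directions gives

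$$t\,\mathbb E\langle g_t,\Xi_t\rangle=t\,\mathbb E\langle\nabla F(y_t)-\nabla F(\bar y_t),\Xi_t\rangle\le\frac{t^2}{A_t}L_*\operatorname{diam}_{\rm op}(K)^2 .$$

Summing and dividing by $A_T$ gives the stated extra term. □

## D Proofs for Matrix Losses

For a standard Gaussian $m\times r$ matrix with $r\le m$, we use the bounds (Vershynin, 2012)

$$\mathbb E\|Z\|_{\rm op}\le2\sqrt m,\qquad\mathbb P\big(\|Z\|_{\rm op}>2\sqrt m+t\big)\le e^{-t^2/2}. \tag{16}$$

In particular, a nuclear-norm ball of radius $S$ has Gaussian width at most $2S\sqrt m$.

### D.1 A Gaussian lower bound

**Lemma D.1.** *Let $H\succeq0$, and let $B$ be a matrix with $\mathbb P(BZ\in K)\ge3/4$. Suppose that $H^{1/2}B$ has $k\ge\max\{1,2N\}$ singular values of size at least $\sigma$. Then every $N$-query algorithm has expected error at least $k\sigma^2/160$ on some quadratic with Hessian $H$ and a minimizer in $K$. Queries may be values, directional derivatives, or linear measurements of that minimizer.*

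*Proof.* Take $F_Z(x)=\frac12x^\top Hx-x^\top HBZ$. It is minimized at $BZ$, and the error at $\widehat x$ is $\frac12|H^{1/2}(\widehat x-BZ)|^2$. Every permitted query reveals one linear functional of $Z$. Fix the algorithm's seed, and extend the algorithm arbitrarily to transcripts that the class cannot produce.

Each functional is determined by the earlier replies. By induction, given the transcript, $Z$ is distributed as $z_0+PZ'$, where $P$ is an orthogonal projection of corank at most $N$. By interlacing, $H^{1/2}BP$ has $j=k-N\ge k/2$ singular values of size at least $\sigma$.

Anderson's inequality says that a centered Gaussian law gives no more mass to a translated ball than to the centered one. Together with Chernoff's bound, it gives

$$\mathbb P\left(|H^{1/2}(\widehat x-BZ)|^2\le\frac{j\sigma^2}{10}\right)\le\mathbb P\left(\chi_j^2\le\frac j{10}\right)\le\left(\frac{e^{0.9}}{10}\right)^{j/2}\le\frac12 .$$

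With probability at least $1/4$, therefore, $BZ\in K$ and the error is at least $k\sigma^2/40$. Averaging over the seed and $Z$ proves the claim. □

### D.2 Proofs of Theorem 4.2 and Corollary 4.3

Write $\varphi(r)=\|J_r\|_\diamond$. This function is nondecreasing and subadditive. Put $r=\lceil N/m\rceil$ and $\delta=R/\varphi(r)$.

**Upper bound.** Let $U$ be the rank-$r$ truncation of $W^\star$. Truncation does not increase a unitarily invariant norm, and neither does averaging the top $r$ singular values over permutations. Hence $(\|U\|_*/r)\varphi(r)\le R$. It follows that

$$\|U\|_*\le r\delta,\qquad\|U-W^\star\|_{\rm op}\le\delta,\qquad F(U)-F^\star\le L_*\delta^2/2 .$$

If $r=1$, then $\|W^\star\|_{\rm op}\le\delta$, and outputting zero suffices.

If $r\ge2$, then $N>mr/2$, so $T=\lfloor N/2\rfloor\ge mr/6$. Run sampled ATOZO on the nuclear-norm ball of radius $r\delta$, with $\tau=mL_*$ and $w=2r\delta\sqrt m$. Apply Theorem 4.1 with $u=U$, choosing $\mu$ so that its term is at most $L_*\delta^2$. The error is at most

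$$2L_*\delta^2+\frac{4108\,L_*m^2r^2\delta^2}{T^2}+\frac{16L_*r^2\delta^2}T\lesssim L_*\delta^2,$$

where we used $r\le m$.

**Lower bound.** Put $r'=\lceil2N/m\rceil\le\min\{n,2r\}$. Let $\Pi$ be the projection of matrix space that keeps the first $r'$ columns. Take

$$H=\frac{L_*}{r'}\Pi,\qquad B=\beta\Pi,\qquad\beta=\frac R{8\sqrt m\,\varphi(r')}. \tag{17}$$

Since $|\Pi\Delta|^2\le r'\|\Delta\|_{\rm op}^2$, quadratics with Hessian $H$ are $L_*$-spectrally smooth. By (16), $\mathbb E\|BZ\|_\diamond\le R/4$, so $\mathbb P(\|BZ\|_\diamond\le R)\ge3/4$. Lemma D.1 applies with $k=mr'$ and $\sigma^2=L_*\beta^2/r'$, and

$$k\sigma^2=\frac{L_*R^2}{64\,\varphi(r')^2}\ge\frac{L_*R^2}{256\,\varphi(r)^2}.$$

This proves Theorem 4.2.

For Corollary 4.3, let $U$ keep the singular values above $\sqrt{\epsilon/(2L_*)}$. Then $\|U\|_*\le S$ and $2(F(U)-F^\star)\le\epsilon/2$. Apply Theorem 4.1 with the nuclear-norm ball of radius $S$. □

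### D.3 Proof of Theorem 4.4

**Part 1.** With $r'$ and $\Pi$ as above, take $F(W)=\frac{L_*}{2r'}|\Pi W-W^\star|^2$, where $W^\star\in\operatorname{range}\Pi$ and $|W^\star|=R$. By equivariance, the expected error is the same for all such $W^\star$, including those of rank one. We may therefore draw $W^\star$ uniformly from this sphere in a space of dimension $mr'$.

Because $|W^\star|$ is known, each value is one linear measurement. Orthonormalize the measurement directions, adding extra ones if necessary to reach $N$. By rotational invariance, the replies have the law of the first $N$ coordinates of $W^\star$, and the remaining component is conditionally symmetric. Hence

$$\mathbb E|\Pi\widehat W-W^\star|^2\ge R^2\left(1-\frac N{mr'}\right)\ge\frac{R^2}2 .$$

The error is at least $L_*R^2/(4r')$, and $r'\le3N/m$.

**Part 2.** Take $F(W)=\frac{L_*}{2n}|W-W^\star|^2$, and put $Y_t=W_t-W^\star$. We use the upper bound in Theorem 4.1 of Anonymous (2027). For $m\ge16r$ and the $q$-query Gaussian estimate $\widehat S$ of a nonzero $S\in\mathbb R^{m\times r}$, it states that

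$$\mathbb E\langle S,\operatorname{msign}\widehat S\rangle\le C|S|\sqrt{q/(m+r)}$$

with a universal $C$. Also $|\operatorname{msign}\widehat S|^2=r$ almost surely. Given the past and $P_t$, it follows that

$$\mathbb E|Y_{t+1}|^2\ge|Y_t|^2-2C\eta_t|Y_tP_t|\sqrt{q/m}+\eta_t^2r\ge|Y_t|^2-\frac{C^2q}{mr}|Y_tP_t|^2 .$$

The final bound is trivial when $Y_tP_t=0$. Averaging over $P_t$ replaces $|Y_tP_t|^2$ by $r|Y_t|^2/n$. After $N$ queries, the expected squared distance is thus at least $R^2(1-C^2N/(mn))$. Take $c=1/(2C^2)$. □

### D.4 Proof of Theorem 4.5

**Upper bound.** Substitute $W_\ell=\alpha_\ell X_\ell$, where $\alpha_\ell=\omega_\ell^{1/3}/\sqrt{m_\ell L_\ell}$. Proposition 3.1, applied to each diagonal block, bounds the trace curvature in the new variables by $\sum_\ell\alpha_\ell^2m_\ell L_\ell=V$. The product of the rescaled nuclear-norm balls has width at most $\sum_\ell2R_\ell\sqrt{m_\ell}/\alpha_\ell=2V$. Apply Theorem 4.1.

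**Lower bound.** Take the direct sum of the constructions (17), with $\varphi(r)=r$ and

$$r_\ell=\lceil2N_\ell/m_\ell\rceil\le\min\{n_\ell,\,3N_\ell/m_\ell\}.$$

By (16), some block leaves its ball with probability at most $\sum_\ell e^{-18m_\ell}\le1/4$. Block $\ell$ contributes $m_\ell r_\ell\ge2N_\ell$ singular values, each with square

$$\frac{L_\ell R_\ell^2}{64\,m_\ell r_\ell^3}\ge\frac{\omega_\ell^2}{1728\,N_\ell^3}=\frac{V^3}{1728\,N^3}.$$

Lemma D.1 with $k=2N$ finishes the proof. □

## E Proofs for General Geometries

### E.1 Proof of Theorem 4.6

**Upper bound.** The loss $F\circ M^{-1}$ has trace curvature at most $\tau(M)$ and a minimizer in $MK$. For $N\ge2$, apply Theorem 4.1. For $N\le1$, output zero and use $\operatorname{diam}(MK)\le3w(MK)$.

Now let $K=\{\|x\|_X\le R\}$. Choose coordinates in which the Euclidean unit ball is the smallest-volume ellipsoid containing the unit ball of $X$. John's theorem gives $I=\sum_ic_iu_iu_i^\top$ with $c_i\ge0$, $\sum_ic_i=d$ and $\|u_i\|_X=1$. Thus $\tau(I)\le d$. Also $w(K)\le R\sqrt d$, so $\mathsf W\le dR$.

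**Lower bound.** Let $\|\cdot\|_K$ be the norm with unit ball $K$, and define

$$\ell(B)=\big(\mathbb E\|BZ\|_K^2\big)^{1/2},\qquad\ell^*(M)=\max\{\operatorname{tr}(MB):\ell(B)\le1\}.$$

We use Pisier's K-convexity inequality (Pisier, 1989, Chapters 2–3): for every norm on $\mathbb R^d$ and every $M$,

$$\big(\mathbb E\,h_K(M^\top Z)^2\big)^{1/2}\lesssim\log(ed)\,\ell^*(M). \tag{18}$$

The left side is at least $w(MK)$.

We now adapt the variational argument of Lewis (1979). The function $\mathcal J(M)=\ell^*(M)\sqrt{\tau(M)}$ is continuous and scale-invariant. It is bounded below by a positive multiple of $\|M\|_{\rm op}\|M^{-1}\|_{\rm op}$, so it attains its minimum. Change coordinates so that the minimizer is $I$. Put $\ell_0=\ell^*(I)$ and $\tau_0=\tau(I)$. By (18),

$$\mathsf W^2\lesssim\log^2(ed)\,\tau_0\ell_0^2. \tag{19}$$

Consider the nonempty compact convex sets

$$\mathcal B=\{B/\ell_0:\ \ell(B)\le1,\ \operatorname{tr}B=\ell_0\},\qquad\mathcal A=\{H/\tau_0:\ H\in\mathcal H,\ \operatorname{tr}H=\tau_0\}.$$

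By Danskin's formula for the derivative of a maximum, the right derivative of $\log\mathcal J(I+tE)$ at $t=0$ is

$$\max_{\rho\in\mathcal B}\operatorname{tr}(E\rho)-\min_{\rho\in\mathcal A}\operatorname{tr}(E\rho).$$

This is nonnegative for every matrix $E$. The two sets cannot be strictly separated, so they share an element $\rho$. It satisfies

$$\rho\succeq0,\qquad\operatorname{tr}\rho=1,\qquad\tau_0\rho\in\mathcal H,\qquad\ell(\ell_0\rho)\le1 .$$

Let $\rho_1\ge\dots\ge\rho_d$ be its eigenvalues. Since $\sum_{k\le d}1/k\le\log(ed)$, some $k$ has $\rho_k\ge1/(k\log(ed))$.

Take $H=\tau_0\rho$, $B=\ell_0\rho/2$ and $N=\lfloor k/2\rfloor$. Markov's inequality gives $\mathbb P(BZ\in K)\ge3/4$. Lemma D.1 applies with $\sigma^2=\tau_0\ell_0^2\rho_k^3/4$, so

$$(N+1)^2\mathcal E_N\gtrsim k^3\rho_k^3\,\tau_0\ell_0^2\ge\frac{\tau_0\ell_0^2}{\log^3(ed)}.$$

Combine this with (19). □

### E.2 Proof of Theorem 4.7

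The claim is trivial if $K$ is a single point, so assume otherwise.

**Upper bound.** Put $\Sigma=\sum_{k=0}^Ne_k/\sqrt{k+1}$ and $T=\lfloor N/2\rfloor$. Choose $J$ with $2^J\le T<2^{J+1}$. For $0\le j\le J$, let $K_j\subset K$ be an $e_{2^j}$-net of size at most $2^{2^j}$. Let $K_{-1}$ be a one-point $e_0$-net.

Link each point of $K_j$ to its nearest point in $K_{j-1}$. The Gaussian maximal inequality and the monotonicity of $e_k$ give Dudley's chaining bound

$$w(K_J)\le\sum_{j=0}^J\sqrt{2^{j+1}}\;e_{\lfloor2^{j-1}\rfloor}\lesssim\Sigma .$$

Every point of $K$ lies within $e_{2^J}\lesssim\Sigma/\sqrt T$ of $K_J$. Apply Theorem 4.1 to $K_J$, with $u$ a minimizer and $\mu^2=4\zeta/\tau$.

**Lower bound.** Put $k=bN+1$ and $\delta=e_k$, and assume $\delta>0$. A maximal subset of $K$ with pairwise distances at least $\delta$ has covering radius below $\delta$, by compactness. It therefore has more than $2^k$ points. Choose a subset $\mathcal P$ of size $2^k$.

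Let $\mathcal U$ be the set of normalized differences of distinct points of $\mathcal P$. It is symmetric and has at most $4^k$ elements. With $a=\delta/(8k)$, define

$$\psi(x)=\tau a^2\log\left(\frac1{\#\mathcal U}\sum_{z\in\mathcal U}e^{\langle z,x\rangle/a}\right),\qquad F_p(x)=\psi(x-p),\quad p\in\mathcal P .$$

The function $\psi$ is even and convex, so $F_p$ has minimum zero at $p$. Its Hessian is $\tau$ times the covariance of a distribution on unit vectors, so its trace is at most $\tau$. Moreover, $\psi$ is $\tau a$-Lipschitz, and

$$\psi(x)\ge\tau a\max_{z\in\mathcal U}\langle z,x\rangle-2k\tau a^2 .$$

For $p\ne p'$, the two directions $\pm(p-p')/|p-p'|$ give

$$F_p(x)+F_{p'}(x)\ge\tau a\delta-4k\tau a^2=\frac{\tau\delta^2}{16k}.$$

Hence each $x$ has error below $\tau\delta^2/(32k)$ for at most one $p$.

Let the oracle round to the nearest multiple of $2\zeta$. At any query point, the values $F_p(x)$ lie in an interval of length at most $\tau a\operatorname{diam}K\le\tau\operatorname{diam}(K)^2$. There are thus at most $2^b$ possible replies. For a fixed seed, the algorithm has at most $2^{bN}=2^{k-1}$ possible outputs. Its error is therefore at least $\tau\delta^2/(32k)$ on at least half of $\mathcal P$. Averaging over $p$ and the seed proves the bound. □

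## F An Extension to Nonconvex Losses

Convexity between iterates can be removed by randomizing the interpolation in (1). This idea comes from continuized acceleration (Wang & Wibisono, 2023) and random scaling (Zhang & Cutkosky, 2024).

**Proposition F.1.** *Let $F$ be $L_*$-spectrally smooth with a Lipschitz gradient. Suppose that it is star-convex about a minimizer $W^\star\in K$, meaning that $\langle\nabla F(W),W-W^\star\rangle\ge F(W)-F^\star$ for all $W$. Run ATOZO with exact directional derivatives, $\tau=2mL_*$ and $\gamma=0$. Take $y_1=v_1$ and*

$$y_t=v_t+U_t^{\,t/A_{t-1}}(x_{t-1}-v_t)\qquad(t\ge2),$$

*where the $U_t$ are independent and uniform on $[0,1]$. Then*

$$\mathbb EF(x_T)-F^\star\le\frac{2048\,mL_*w^2}{T^2}.$$

*Proof.* Follow Appendix C with $\nu=0$ and $u_t=p=W^\star$. Step 3 does not use convexity of $F$, and Step 4 is not needed.

For Step 1, decompose $Z$ as in Lemma 3.2. Jensen's inequality, (16) and the Gaussian Poincaré inequality give $\mathbb E\|Z_\perp\|_{\rm op}^2\le\mathbb E\|Z\|_{\rm op}^2\le4m+1$. Hence

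$$\mathbb E\,\xi^2\|Z\|_{\rm op}^2\le6+2(4m+1)\le16m .$$

Spectral smoothness now gives $\mathbb E_tD_F(y_t;-\eta\widehat G_t)\le4\tau\eta^2|g_t|^2$, and (9) follows.

For Step 2, fix $t\ge2$. Put $\alpha=t/A_{t-1}$ and $f(z)=F\big(v_t+z^\alpha(x_{t-1}-v_t)\big)$. The identity $f(1)=\int_0^1\big(f(z)+zf'(z)\big)\,dz$ reads

$$A_{t-1}\big(\mathbb E_{U_t}F(y_t)-F(x_{t-1})\big)=t\,\mathbb E_{U_t}\langle g_t,v_t-y_t\rangle .$$

This replaces (10); for $t=1$, both sides vanish. Star-convexity supplies the comparison with $u_t=W^\star$. Combining (11) and (13) gives $A_T(\mathbb EF(x_T)-F^\star)\le512\tau w^2$, which proves the claim. □

The lower bound in Theorem 4.2 allows directional queries. The nuclear-norm rate $L_*R^2m^2/N^2$ is therefore also minimax optimal for this nonconvex class, with directional queries, for $m\le N\le mn/2$.
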